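# Which Way Out? Exact Sampling of MDP Fragments with Optimally Few Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking of Markov decision processes (MDPs) can collapse a set of states, called a *fragment*, and estimate only where runs leave it. A sample of the collapsed fragment is obtained by running it, which can take exponentially many steps. We ask whether the run is necessary, and show that it is not.

Consider a fragment with $n$ states and a fixed strategy, whose unknown positive transition probabilities are at least $p$. Suppose that we can query a random successor of any state. If the topology is known, we draw an exit with *exactly* the right distribution using $O(n^2/p)$ queries in expectation, without knowing $p$. If only $p$ is known, we need $O(n^2\log(1/p)/p)$ queries. Both algorithms run in expected polynomial time, and both query bounds are optimal up to constant factors. With known topology, one polynomial batch of queries serves all the exponentially many internal strategies.

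## 1 Introduction

*Statistical model checking* (SMC) bounds the value of an MDP whose transition probabilities can be sampled but are unknown. Model-based SMC does so by computing a confidence interval for each transition.

*Fragments.* Meggendorfer, Weininger and Wienhöft [12] reduce the number of these intervals by collapsing fragments. Each internal strategy of a fragment becomes a macro action that leads directly to the exits. Its outcomes are ordinary coin tosses or die rolls, so the exact Clopper–Pearson interval applies to them.

*The cost of a macro step.* A remark in the appendix of [12] identifies a drawback. In chains such as that of Haddad and Monmege [5], a run needs exponentially many steps to reach an exit. If individual states can be queried, the collapsed fragment therefore appears exponentially more expensive than the original. This comparison assumes that an exit must be sampled by walking to it. We ask:

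> How many queries does one exact sample of a fragment's exit really need?

*Approximate and exact samples.* Approximate samples are easy to obtain. Exit probabilities are stable under small relative changes of the transition probabilities (compare [17]), so one can learn the fragment and solve the learnt model. However, the result is generally biased. Exact binomial methods then make statements about the wrong coin.

*Our contribution* is to determine the cost of exact samples.

*Firstly*, we give a sampler for the grey-box setting, where the topology is known (Sec. 3). It queries each state repeatedly and assembles a random spanning forest from the answers.

*Secondly*, we treat the black-box setting, where only a lower bound $p$ on the positive probabilities is known (Sec. 4). Here the sampler may overlook a transition, and we cancel the resulting error exactly.

*Thirdly*, we prove matching lower bounds. For a fixed strategy, the worst-case expected numbers of queries are:

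| Running the fragment | Best grey-box sampler | Best black-box sampler |
|---|---|---|
| $p^{-\Theta(n)}$ | $\Theta(n^2/p)$ | $\Theta(n^2\log(1/p)/p)$ |

*Relevance.* The classical exact samplers for unknown Markov chains have costs governed by hitting times [11,19], which can be exponential in $n$. To our knowledge, ours are the first exact samplers for arbitrary chains whose cost is polynomial in $n$ and $1/p$. For SMC, this reverses the comparison above. On the very type of chain that causes the drawback, collapsing becomes cheaper than estimating each transition, by a factor $\Omega(n)$ (Sec. 5).

## 2 Preliminaries

### 2.1 Fragments and Queries

A *fragment* is a set $R$ of $n$ states of an MDP. It has $K$ state-action pairs $f=(s,a)$ with $s\in R$, each with a successor distribution $P_f$. Successors outside $R$ are *exits*. As in [12], we assume that $R$ contains no end component, so every strategy leaves $R$ almost surely. Let $p_f$ be the smallest positive entry of $P_f$, and let $0<p\le\min_f p_f$.

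Strategies are memoryless and deterministic. Fixing one leaves a single distribution $P_s$ at each state, and we then call the fragment a *chain*. The *exit law* from $s$ is the distribution of the first state outside $R$ on a run from $s$.

A *query* of $f$ returns an independent draw from $P_f$. Queries can be chosen adaptively, and internal randomness is free.

> **Exit Sampling Problem**
>
> **Input:** The set $R$, a strategy, a state $s\in R$, and query access. In the *grey-box* setting we also know the support of every $P_f$. In the *black-box* setting we know $p$ instead.
>
> **Output:** After almost surely finitely many queries, an exit distributed exactly according to the exit law from $s$.

A sampler must be correct for all probabilities consistent with its input.

**Example 1 (two ladders).** The entry state moves to $u_1$ or $v_1$ with probability $1/2$ each. For $i=1,\dots,k$, state $u_i$ moves to $u_{i+1}$ with probability $x_i$, and $v_i$ moves to $v_{i+1}$ with probability $y_i$. Otherwise they return to the entry. The exits are the goal $u_{k+1}$ and the sink $v_{k+1}$. Thus $n=2k+1$, and the goal is reached with probability
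$$V=\frac{\prod_i x_i}{\prod_i x_i+\prod_i y_i}.$$
If all $x_i$ and $y_i$ equal $p$, a run visits the entry $p^{-k}$ times on average.

### 2.2 Forests

Fix a strategy and merge all exits into one state $\bot$. A *forest* is a map $F:R\to R\cup\{\bot\}$ without cycles, where self-loops count as cycles. We identify $F$ with its set of edges and with the $0/1$ table of that set. For a table $w$ of non-negative edge weights, put
$$w^F=\prod_{s\in R}w(s,F(s)),\qquad Z(w)=\sum_F w^F,\qquad \pi_w(F)=\frac{w^F}{Z(w)},$$
provided $Z(w)>0$. We write $\pi=\pi_P$ for the forest law of the true probabilities.

The *forest theorem* [3, Ch. 6, Lem. 3.3] states the following for unmerged exits. If a forest is drawn with probability proportional to $P^F$, then the exit reached by following it from $s$ has the exit law from $s$.

Merging loses nothing, because $P_t(e)=P_t(\bot)P_t(e\mid\bot)$ for each exit $e$. We draw $F\sim\pi$ and follow it from $s$ to its last state $t\in R$. Then we query $t$ until an exit appears, which takes at most $1/p_t$ queries in expectation. Hence it suffices to sample from $\pi$.

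For a *known* table $w$, this is easy. By the matrix-tree theorem, $Z(w)$ is a determinant. We can therefore draw from $\pi_w$ in polynomial time, fixing one edge at a time with probabilities given by ratios of determinants.

## 3 Sampling in the Grey-Box Setting

We first show that one extra observation per state removes the bias of the learnt model (Sec. 3.1). Producing these observations is as hard as the original problem, but with constant probability we never have to look at them (Sec. 3.2). Sec. 3.3 proves optimality. All proofs are in App. A.

### 3.1 Planting a Forest

Query each state $s$ a fixed number $m_s$ of times, and let $c(s,t)$ count the answers $t$. The table $c+F$ adds one observation along every edge of $F$.

**Lemma 1.** If $F\sim\pi$ is independent of $c$, then a forest drawn from $\pi_{c+F}$ has law $\pi$.

Call $c$ *rich* if every transition of positive probability has been observed at least $n$ times. Richness can be checked because the topology is known. On a rich table, the planted forest has only bounded influence.

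**Lemma 2.** If $c$ is rich and $\pi(F)>0$, then $\pi_{c+F}\ge\frac13\pi_c$ pointwise.

### 3.2 Forgetting the Planted Forest

By Lemma 2, on a rich table we may draw from $\pi_c$ with probability $1/3$. Only in the remaining case do we need $F$, and we obtain it recursively. Whether the recursion stops does not depend on the strategy, provided that we require richness for all pairs. We can thus collect the data first and choose the strategy afterwards.

Let $E\le K(n+1)$ be the number of transitions after merging the exits, and put
$$r=4n+\lceil 2\ln(4E)\rceil=O(n+\log K).$$

> **Collect.** For rounds $j=1,2,\dots$:
>
> 1. Query each pair $f$ until each of its successors has appeared $r$ times. Let $m_f$ be the number of queries used, and discard the answers.
> 2. Query each $f$ another $m_f$ times. Store the counts as $c_j$.
> 3. Put $\gamma_j=1/3$ if $c_j$ is rich for all pairs, and $\gamma_j=0$ otherwise. With probability $\gamma_j$, set $J=j$ and leave the loop.
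>
> Finally, query each pair that has an exit until an exit appears, and store that exit.

> **Assemble**, given a strategy and a state $s$. Restrict all tables to the pairs used by the strategy.
>
> 1. Draw $F_J\sim\pi_{c_J}$.
> 2. For $j=J-1,\dots,1$, draw $F_j$ from
> $$\frac{\pi_{c_j+F_{j+1}}-\gamma_j\pi_{c_j}}{1-\gamma_j}.\tag{1}$$
> 3. Follow $F_1$ from $s$ and return the stored exit of the last pair used.

The term $\gamma_j\pi_{c_j}$ is read as zero if $\gamma_j=0$. By Lemma 2, (1) is a probability distribution.

**Theorem 1.** *Collect* makes at most $25\,r\sum_f 1/p_f$ queries in expectation. For every strategy and every $s\in R$, the output of *Assemble* has exactly the exit law from $s$. The expected running time is polynomial in $K$ and $1/p$. For a chain, the expected number of queries is
$$O\Big(n\sum_{s\in R}\frac1{p_s}\Big)=O(n^2/p).$$

The algorithm is not given $p$. Step 1 adapts to each pair separately, and an unlucky choice of $m_f$ affects only the cost.

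**Remark 1 (all macro actions at once).** *Assemble* makes no queries. Hence $N$ independent calls of *Collect* give $N$ independent exact samples for *each* macro action. Samples of different macro actions are dependent. Their confidence intervals must therefore be combined by the union bound, and not by the multiplicative rule of [12].

### 3.3 Query Complexity

**Theorem 2.** Let $n\ge3$ and $p\le1/3$. There is a chain with $n$ states, two exits and all positive probabilities at least $p$, on which every grey-box sampler makes at least
$$\frac{\lfloor (n-1)/2\rfloor^2}{54\,p}$$
queries in expectation. This holds even if the sampler also knows $p$.

The chain is that of Example 1. Multiplying every $x_i$ by $1+1/k$ changes $V$ by a constant, yet one query carries only $O(p/k^2)$ information about this change.

> **Key Takeaway.** With known topology and access to individual states, an exact macro step costs $\Theta(n^2/p)$ queries in the worst case, however long the runs are.

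## 4 Sampling in the Black-Box Setting

We now fix a strategy and let $G$ be the unknown set of transitions, with exits merged. It is natural to infer $G$ first and then apply Theorem 1. With $O(\log(n/\xi)/p)$ queries per state, this has total variation error at most $\xi$. No fixed number of queries makes the error vanish.

### 4.1 Compensating for Overlooked Transitions

An execution that overlooks a transition cannot correct its own error. Instead, the executions that *do* see the transition compensate for it, by slightly reducing the probability of forests that avoid it.

Assume $p\le1/2$. Query all states in rounds until the set $B$ of observed transitions contains a forest. We condition on $B$ from now on. Then query every state another
$$m=\lceil 16\,n\ln(1/p)/p\rceil$$
times, and let $\widehat H$ consist of $B$ and all transitions seen in these queries.

For $B\subseteq H\subseteq G$, let $P_s(H)$ be the total probability of the edges of $H$ leaving $s$. Put
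$$U(H)=\Pr[\widehat H\subseteq H]=\prod_s P_s(H)^m,$$
and let $\pi^H$ be $\pi$ conditioned on $F\subseteq H$. Define the signed measure
$$\Lambda_H=\sum_{D\subseteq H\setminus B}(-1)^{|D|}\,U(H\setminus D)\,\pi^{H\setminus D}.\tag{2}$$

By inclusion–exclusion, $\Lambda_H$ has total mass $\Pr[\widehat H=H]$, and $\sum_{B\subseteq H\subseteq G}\Lambda_H=U(G)\pi^G=\pi$. So if we can draw from the normalisation of $\Lambda_{\widehat H}$, the overall law is exactly $\pi$.

In App. B we show that $\Lambda_H$ is non-negative and can be sampled by rejection from $\pi^H$. The correction terms are exponentially expensive to simulate, but they are needed so rarely that they only change the cost by a constant factor.

**Theorem 3.** For $p\le1/2$, the black-box Exit Sampling Problem can be solved with $O(n^2\log(1/p)/p)$ expected queries and expected time polynomial in $n$ and $1/p$.

### 4.2 The Price of Not Knowing the Topology

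**Theorem 4.** Let $n\ge2$ and $p\le1/3$. There is a chain with $n$ states and all positive probabilities at least $p$, on which every black-box sampler makes at least
$$\frac{n(n-1)\ln(1/p)}{6\,p}$$
queries in expectation. This holds even if there are only two possible exits.

A single overlooked transition can reduce the probability of an exit from $1$ to $p^{\Omega(n)}$. An exact sampler must make overlooking it at least that unlikely. App. B turns this into a proof.

**Remark 2 (some knowledge is necessary).** If neither the topology nor $p$ is known, and two exits are possible, then a standard perturbation argument shows that running the chain is optimal within a factor of two. See App. B.3.

## 5 Consequences for Statistical Model Checking

Consider reachability in a Markov chain with known topology. The $n$ non-goal states that can reach the goal form one fragment. Theorem 1 turns it into a coin whose bias is exactly the value. Every method for independent coin tosses then applies unchanged, including Clopper–Pearson intervals, sequential tests and confidence sequences.

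**Corollary 1.** A single Clopper–Pearson interval for this coin attains width $\varepsilon$ and confidence $1-\delta$ with
$$O\!\left(\frac{n^2\log(2/\delta)}{p\,\varepsilon^2}\right)$$
expected queries. For $n\ge3$, $p\le1/3$, $\varepsilon\le1/7$ and $\delta\le1/4$, no SMC algorithm has a smaller worst-case order.

We compare three approaches on Example 1 with all $x_i=y_i=p\le1/3$, for fixed $\delta$ and $\varepsilon\to0$. The calculations are in App. C.

| Approach | Queries |
|---|---|
| Collapse the fragment and run it | $\Omega(p^{-(n-1)/2}/\varepsilon^2)$ |
| Clopper–Pearson for each transition, then solve the interval chain | $\Omega(n^3/(p\varepsilon^2))$ |
| Collapse the fragment and use Theorem 1 | $O(n^2/(p\varepsilon^2))$ |

The second row holds even if every transition receives the entire confidence budget. This comparison is analytical: we have run no experiments and have not optimised the constants. When runs are short, running the fragment remains cheaper.

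## 6 Related Work and Extensions

*Unknown Markov chains.* Exact stationary sampling from unknown chains goes back to Asmussen, Glynn and Thorisson [2]. Lovász and Winkler [11] and Propp and Wilson [19] bound its cost by hitting times, and the latter also sample spanning trees. These algorithms need neither the topology nor $p$. Our results show that either piece of knowledge allows an exponential improvement. Recent model-based work [9,20] improves confidence sets for transition probabilities, which is a different task.

*Techniques.* Lemma 1 is an instance of the conditional resampling idea behind particle Gibbs sampling [1]. The recursion in Sec. 3.2 is a form of the multigamma coupler of Murdoch and Green [15].

The closest work is by Lee, Doucet and Łatuszyński [10], who combine these two ideas to sample Feynman–Kac paths of length $n$. Their $O(n^2)$ bound requires regularity assumptions, an artificial atom and a known lower bound on the probability of entering it. We resample forests, whose size is independent of the length of a run. We also certify the minorisation from the observed counts, so that no constant needs to be known.

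The use of an expensive but rarely executed correction in Sec. 4 resembles that of Göbel et al. [4], where the transition matrix can be computed.

*Bernoulli factories.* Our samplers are Bernoulli factories [8], that is, they turn coins of unknown bias into a coin whose bias is a given function of them. Factories for rational functions appear in [13,14]. The general cost bound of [13] is exponential in the degree, with better bounds in a log-concave univariate case. Polynomial cost has been obtained for certain models whose odds factorise [21], and for drawing a vertex of a polytope with a prescribed mean [18]. The odds of an exit are a ratio of sums over forests and in general do not factorise.

*Stationary distributions.* The proofs of Lemmas 1 and 2 and of the query bound remain valid if $w^F$ is replaced by $g(F)w^F$, for any known $g\ge0$ on arbitrary successor maps with $Z(P)>0$. For an irreducible chain, let $g(F)$ be the length of the cycle of $F$ if there is exactly one cycle, and $0$ otherwise. Return a uniformly random state of the cycle.

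A state $s$ is then returned with probability proportional to the total weight of the spanning trees directed towards $s$. By the Markov chain tree theorem [3, Ch. 6, Lem. 3.1], this is the stationary distribution. The sums involved are again computable by determinants. Hence known topology also gives exact *stationary* samples with $O(n^2/p)$ expected queries, whatever the mixing time.

*Optimal values.* One might hope to replace all macro actions by one coin whose bias is the optimal value. This cannot be done at finite expected cost for all probabilities, even for one state with two actions (App. C). The reason is the connection between cost and smoothness found by Nacu and Peres [16].

## 7 Conclusion

The exit of a fragment can be sampled exactly without running the fragment. The worst-case cost is $\Theta(n^2/p)$ queries in the grey-box setting and $\Theta(n^2\log(1/p)/p)$ in the black-box setting. Our bounds are worst-case over topologies. Determining the optimal cost for a *given* topology remains open.

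## A Proofs for Sec. 3

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $w$ be a table of non-negative integers with row sums $m_s+1$. By the multinomial formula, the probability that the planted forest is $F$ and that $c+F=w$ equals
$$\frac{P^F}{Z(P)}\prod_s m_s!\prod_t\frac{P_s(t)^{w(s,t)-F(s,t)}}{(w(s,t)-F(s,t))!}
=w^F\cdot\frac1{Z(P)}\prod_s m_s!\prod_t\frac{P_s(t)^{w(s,t)}}{w(s,t)!}.$$
If $w^F=0$, the probability is zero, in agreement with the right-hand side. Only the factor $w^F$ depends on $F$. So the conditional law of $F$ given $c+F=w$ is $\pi_w$. Redrawing a random variable from its conditional law preserves its distribution. ∎

*Lemma 2.* Richness gives $c\le c+F\le(1+1/n)c$ entrywise. Every forest has $n$ edges, so $Z(c+F)\le(1+1/n)^nZ(c)\le3Z(c)$. Hence
$$\pi_{c+F}(F')\ge \frac{c^{F'}}{3Z(c)}=\tfrac13\pi_c(F').\qquad∎$$

### A.2 Proof of Theorem 1

The rounds of *Collect* are independent and identically distributed. Let $c$ and $\gamma$ belong to one round.

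*A round is rich with probability at least $3/4$.* Fix a transition $(f,t)$ with probability $q>0$. Regard the answers for $f$ in Steps 1 and 2 as prefixes of two independent infinite sequences. Mark each position at which at least one of the sequences shows $t$.

The first sequence shows $t$ at least $r$ times up to position $m_f$. So the first $r$ marked positions are all at most $m_f$. At successive marked positions, the second sequence shows $t$ independently with probability $q/(1-(1-q)^2)\ge1/2$. Hoeffding's inequality gives
$$\Pr[c(f,t)<n]\le e^{-2(r/2-n)^2/r}\le e^{2n-r/2}\le\frac1{4E}.$$
A union bound proves the claim. Thus $\mathbb E\gamma\ge1/4$ and $\mathbb EJ\le4$.

*Number of queries.* Let the queries of $f$ in Step 1 occur at the arrivals of an independent Poisson process of rate one. The step ends at a time with mean $\mathbb Em_f$. This time is $\max_t\Gamma_t/P_f(t)$, where each $\Gamma_t$ is Gamma distributed with shape $r$ and rate one. Since $\mathbb Ee^{\Gamma_t/2}=2^r$, Jensen's inequality gives
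$$\mathbb E\max_t\Gamma_t\le2\ln(E\,2^r)\le3r.$$
Hence $\mathbb Em_f\le3r/p_f$. By Wald's identity, all rounds together cost at most $4\cdot2\cdot3r\sum_f1/p_f$. Drawing the stored exits adds at most $\sum_f1/p_f$.

*Exactness.* Fix a strategy. On the forests with $\pi(F)>0$, define
$$\nu=\mathbb E[\gamma\pi_c],\qquad M(F,\cdot)=\mathbb E[\pi_{c+F}-\gamma\pi_c].$$
The matrix $M$ is non-negative and has row sums $1-\mathbb E\gamma\le3/4$.

Let $\mu$ be the law of $F_1$. Given $J>1$, the forest $F_2$ has law $\mu$ and is independent of the first round. Therefore $\mu=\nu+\mu M$. Lemma 1, applied conditionally on the numbers $m_f$, gives $\pi=\nu+\pi M$. Subtracting yields $\|\mu-\pi\|_1\le\frac34\|\mu-\pi\|_1$, so $\mu=\pi$. The stored exits are independent of $F_1$, and Sec. 2.2 gives the exit law.

*Running time.* If $\gamma_j=0$, then (1) is the forest law of a known table. Otherwise, propose $F'\sim\pi_{c_j+F_{j+1}}$ and accept it with probability
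$$1-\frac{\pi_{c_j}(F')}{3\,\pi_{c_j+F_{j+1}}(F')}.$$
This samples (1) with $3/2$ proposals on average, each taking polynomial time. ∎

### A.3 Proof of Theorem 2

Let $\mathrm{kl}(x,y)$ be the relative entropy between coins of biases $x$ and $y$. We use the following change-of-measure inequality [7, Lem. 1]. Suppose that an algorithm halts almost surely under two models $P,P'$ with the same supports, and queries state $s$ a total of $N_s$ times. Then every event $A$ determined by its execution satisfies
$$\sum_s\mathbb E_P[N_s]\,\mathrm{KL}(P_s\|P'_s)\ge\mathrm{kl}\big(\Pr\nolimits_P[A],\Pr\nolimits_{P'}[A]\big).$$

Take Example 1 with $k=\lfloor(n-1)/2\rfloor$. If $n$ is even, add a deterministic predecessor of the entry. Under $P$, all $x_i$ and $y_i$ equal $p$. Under $P'$, every $x_i$ is changed to $x=p(1+\theta/k)$, where $0<\theta\le1$. Since $x\le2/3$, all positive probabilities remain at least $p$. The two values are
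$$V=\frac12,\qquad V'\ge\frac{1+\theta}{2+\theta}\ge\frac12+\frac\theta6.$$
Moreover, $\mathrm{kl}(p,x)\le(x-p)^2/(x(1-x))\le3p\theta^2/k^2$. The total number $N$ of queries therefore satisfies
$$\mathbb E_PN\ge\frac{k^2}{3p\theta^2}\,\mathrm{kl}\big(\Pr\nolimits_P[A],\Pr\nolimits_{P'}[A]\big).\tag{3}$$
Take $\theta=1$ and let $A$ be the event that the sampler returns the goal. Pinsker's inequality gives $\mathrm{kl}(V,V')\ge1/18$, which proves the theorem. ∎

## B Proofs for Sec. 4

### B.1 Proof of Theorem 3

We use Huber's linear factory [6, Thm. 1]: given $C>1$, $\epsilon\in(0,1)$ and a coin of unknown bias $x$ with $Cx\le1-\epsilon$, one can toss a coin of bias $Cx$ using at most $9.5\,C/\epsilon$ tosses in expectation.

Suppose that $\widehat H=H$. Let $Q_s$ be $P_s$ conditioned on the edges of $H$. We can query $Q$ by discarding answers outside $H$. Its support is known, its positive entries are at least $p$, and $\pi_Q=\pi^H$. So Theorem 1 samples $\pi^H$ with at most $T=O(n^2/p)$ expected queries of $Q$.

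*The density of $\Lambda_H$.* For $D\subseteq H\setminus B$, put
$$x_D=\frac{U(H\setminus D)}{U(H)}=\prod_s(1-Q_s(D))^m,\qquad
\rho_D=\pi^H\{F:F\cap D=\emptyset\}.$$
The set $B$ contains a forest, this forest has $Q$-weight at least $p^n$, and $Z(Q)\le1$. Hence $\rho_D\ge p^n$. For a forest $F\subseteq H$, (2) becomes
$$\Lambda_H(F)=U(H)\,\pi^H(F)\,(1+\Delta(F)),\qquad
\Delta(F)=\sum_{\emptyset\ne D\subseteq H\setminus(B\cup F)}(-1)^{|D|}\frac{x_D}{\rho_D}.\tag{4}$$

Put $\beta=1-p/2$, $\eta=\beta^m$ and $\alpha=p^n/2$. We write $x_D/\rho_D=w_Dy_D$, where
$$w_D=\frac{\eta^{|D|}}{\alpha},\qquad y_D=\frac{x_D}{\eta^{|D|}}\cdot\frac{\alpha}{\rho_D}.$$
The weight $w_D$ is known. We next construct coins for the two factors of $y_D$.

*A coin of bias $x_D/\eta^{|D|}$.* Suppose that $d\ge1$ edges of $D$ leave $s$. Then $dp\le1$, so $\beta^d\ge1-dp/2\ge1/2$, and
$$\frac{1-Q_s(D)}{\beta^d}\le\frac{1-dp}{1-dp/2}\le1-\frac p2.$$
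The linear factory tosses a coin of this bias with at most $38/p$ expected queries. Toss it $m$ times for each such $s$, and report success if all tosses succeed. This has the required bias and costs at most $38nm/p$ expected queries.

*A coin of bias $\alpha/\rho_D$.* We follow [10, Prop. 1]. A sample of $\pi^H$ gives a coin of bias $1-\rho_D$. Since $\rho_D\ge2\alpha$, we have $(1-\rho_D)/(1-\alpha)\le1-\alpha$. The linear factory tosses a coin of this last ratio with at most $19/\alpha$ expected samples of $\pi^H$.

Draw $\ell\ge0$ with probability $\alpha(1-\alpha)^\ell$, and report success if $\ell$ such tosses all succeed. The bias is $\sum_\ell\alpha(1-\rho_D)^\ell=\alpha/\rho_D$. The expected cost is at most $19T/\alpha^2$ queries.

*The weights are small.* We have $\eta\le e^{-pm/2}\le p^{8n}$. Also, $2n(n+1)\le4^n\le p^{-2n}$ and $\alpha\ge p^{2n}$. Since $|H|\le n(n+1)$,
$$W:=\sum_{\emptyset\ne D\subseteq H}w_D\le\frac{(1+\eta)^{n(n+1)}-1}{\alpha}
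\le\frac{2n(n+1)\eta}{\alpha}\le p^{4n}\le\min\{\alpha^2,p\}.\tag{5}$$
In particular, $|\Delta(F)|\le W\le1/2$, so $\Lambda_H$ is non-negative.

*Rejection sampling.* Repeat the following trial with fresh randomness until it accepts.

1. Draw $F\sim\pi^H$.
2. Select at most one non-empty set $D\subseteq H\setminus(B\cup F)$, choosing $D$ with probability $w_D$. If a set is selected, toss the coin of bias $y_D$.
3. If this coin was tossed and succeeded, accept $F$ exactly when $|D|$ is even. In all other cases, accept with probability $1/2$.

Given $F$, the acceptance probability is
$$\frac12+\frac12\sum_D(-1)^{|D|}w_Dy_D=\frac{1+\Delta(F)}2\ge\frac14.$$
By (4), the accepted forest has law proportional to $\Lambda_H$. As shown in Sec. 4.1, averaging over $\widehat H$ gives exactly $\pi$, for every $B$. Sec. 2.2 converts this forest into an exit.

*Cost.* By (5), one trial uses at most
$$T+W\left(\frac{38nm}p+\frac{19T}{\alpha^2}\right)\le20T+38nm$$
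expected queries of $Q$. There are at most four trials in expectation.

A query of $Q$ costs one query of $P$ if $H=G$, and at most $1/p$ in expectation otherwise. Since $\Pr[\widehat H\ne G]\le n(n+1)(1-p)^m\le p$, passing from $Q$ to $P$ at most doubles the bound.

Finding $\widehat H$ costs $nm$ queries. The search for $B$ ends at the latest when all edges of one fixed forest have been seen. This takes at most $n/p$ expected rounds of $n$ queries. The total is $O(nm+n^2/p)=O(n^2\log(1/p)/p)$.

For the running time, we may round $p$ down to the reciprocal of an integer. Step 2 takes polynomial time if we first choose $|D|$ and then a uniform subset of that size. The remaining work is polynomial in expectation per call of a subroutine, and the expected number of calls was bounded above. ∎

### B.2 Proof of Theorem 4

Let $P$ have states $s_1,\dots,s_n$, entry $s_1$ and exit $e=s_{n+1}$. State $s_i$ moves to $s_{i+1}$ with probability $p$ and to $s_1$ otherwise. Under $P$, the sampler must return $e$ almost surely.

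Obtain $P^{(i)}$ by changing only $s_i$. It now moves to $s_{i+1}$, to a second exit $e'$, and to $s_1$ with probabilities $p$, $p$ and $1-2p$. All three are at least $p$.

Each visit to $s_i$ leads to $e'$ with probability $p$ and directly up to $e$ with probability $p^{n-i+1}$. Otherwise, the run eventually returns to $s_i$. So under $P^{(i)}$, exit $e$ has probability at most $p^{n-i}$.

Let $N_i$ be the number of queries of $s_i$, and put $\lambda=(1-2p)/(1-p)$. Every finite execution under $P$ is also possible under $P^{(i)}$, with likelihood ratio at least $\lambda^{N_i}$. By Jensen's inequality,
$$p^{n-i}\ge\Pr\nolimits_{P^{(i)}}[\text{output }e]\ge\mathbb E_P\lambda^{N_i}\ge\lambda^{\mathbb E_PN_i}.$$
Since $\ln(1/\lambda)\le p/(1-2p)\le3p$, we obtain $\mathbb E_PN_i\ge(n-i)\ln(1/p)/(3p)$. Summing over $i$ proves the theorem. ∎

### B.3 Details on Remark 2

Let $h(s)$ be the expected number of visits of a run to $s$. Choose an exit $e$ that is reached from $s$ with probability $v\le1/2$. Perturb the chain by replacing each answer at $s$ with $e$, independently with probability $\epsilon$. The probability of exit $e$ grows by $\epsilon h(s)(1-v)+o(\epsilon)$.

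Under this coupling, the sampler's output changes with probability at most $\epsilon\,\mathbb E_PN_s$. It must be correct for both chains, so letting $\epsilon\to0$ gives $\mathbb E_PN_s\ge h(s)/2$. Finally, $\sum_sh(s)$ is the expected length of a run. ∎

## C Details for Secs. 5 and 6

*Proof of Corollary 1.* Hoeffding's inequality bounds the binomial tails, so the Clopper–Pearson interval is contained in the Hoeffding interval. Thus $\lceil2\ln(2/\delta)/\varepsilon^2\rceil$ tosses suffice, and Theorem 1 gives the upper bound.

For the lower bound, use (3) with $\theta=7\varepsilon$, so that $V'-V>\varepsilon$. Let $A$ be the event that the returned interval contains $1/2$. It has probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$. Hence
$$\mathbb E_PN\ge\frac{k^2\,\mathrm{kl}(1-\delta,\delta)}{147\,p\,\varepsilon^2}.\qquad∎$$

*The comparison in Sec. 5.* The first and third rows multiply $\Theta(1/\varepsilon^2)$ tosses by the costs in Example 1 and Theorem 1.

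For the second row, give the $2k$ ladder states sample sizes $m_i$. These must all tend to infinity as $\varepsilon\to0$. Each Clopper–Pearson interval then has width $(2+o(1))z\sqrt{p(1-p)/m_i}$ in probability, where $z$ is the normal quantile for the confidence level used. Each partial derivative of $V$ has absolute value $1/(4p)$. So the interval for $V$ has width at least
$$(1+o(1))\,\frac z2\sqrt{\frac{1-p}p}\;\sum_i m_i^{-1/2}.$$
By convexity, $\sum_im_i^{-1/2}\ge(2k)^{3/2}(\sum_im_i)^{-1/2}$. Width $\varepsilon$ therefore requires
$$\sum_im_i\ge(2+o(1))\,\frac{z^2(1-p)k^3}{p\,\varepsilon^2}.$$

*No coin for the optimal value at finite expected cost.* Let one state have two actions, which reach the goal with probabilities $x$ and $1/2$ and the sink otherwise. Suppose that an algorithm outputs $1$ with probability $\max\{x,1/2\}$ for all $x\in(0,1)$, and that its expected cost at $x=1/2$ is finite.

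Let $N_+$ and $N_-$ count the two possible answers of the first action. The likelihood ratio against $x=1/2$ is $L=(2x)^{N_+}(2-2x)^{N_-}$. Using $L\ge1+\ln L$, each output $o\in\{0,1\}$ satisfies
$$\Pr\nolimits_x[o]\ge\Pr\nolimits_{1/2}[o]+\ln(2x)\,\mathbb E_{1/2}[N_+\mathbf 1_o]+\ln(2-2x)\,\mathbb E_{1/2}[N_-\mathbf 1_o].$$
These two inequalities place $\Pr_x[1]$ between two smooth functions that agree at $x=1/2$. It is therefore differentiable there, whereas $\max\{x,1/2\}$ is not. ∎
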